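# Limits of Symmetry Exploits for Bayesian Cubature on the High-Dimensional Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully symmetric point sets make the weights of Bayesian cubature cheap to compute. This article determines how many integrand evaluations they cost for the uniform measure on $[-1,1]^m$ and an isotropic Matérn kernel with length-scale proportional to $\sqrt m$. Random points then reach any fixed accuracy with a sample size independent of $m$. We prove that fully symmetric subsets of the cube need $\exp(\Theta(\sqrt{m\log m}))$ points to bring the posterior standard deviation down to any fixed level below an explicit positive constant. For smoothness at most two, sets of $\exp(o(\sqrt{m\log m}))$ points are asymptotically no better than the midpoint alone. For sign symmetric sets and for centred sparse grids with arbitrary index sets, the threshold is $\exp(\Theta(\sqrt m))$. The lower bounds extend to Bayes–Sard cubature and to multi-output Bayesian cubature with a separable kernel.

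**Keywords:** probabilistic numerics · numerical integration · fully symmetric sets · sparse grids · lower bounds

## 1 Introduction

The problem studied here is to approximate
$$
I(f^\dagger)=\int_M f^\dagger(x)\,\mathrm d\nu(x),\qquad M=[-1,1]^m,
$$
where $\nu$ is the uniform probability measure and $m$ is large. Bayesian cubature places a Gaussian process prior on the integrand and conditions it on evaluations at $N$ points of $M$. The posterior standard deviation of the integral is also the smallest worst case error that these points allow in the associated Hilbert space [2, 11].

For unstructured points the posterior costs $\mathcal O(N^3)$ operations. Karvonen and Särkkä [6] reduced this to $\mathcal O(J^3+JN)$ for a union of $J$ fully symmetric sets. Karvonen, Särkkä and Oates [7] obtained similar savings for Bayes–Sard cubature, multi-output cubature and non-symmetric measures. For high dimensions they recommend sparse generator vectors, such as those of a sparse grid, and they regard the optimal generators as intractable [7, Section 6.1]. We ask how well the best generators can perform.

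The closest lower bounds known to us concern polynomial exactness. For fixed $j$ and large $m$, a fully symmetric rule of degree $2j+1$ needs about $2^jm^j/j!$ points, which exceeds Möller's general bound by a factor independent of $m$; see [10] and [4, Remark 5]. Lower bounds in function spaces, such as [3, 14, 17], apply to all point sets and so do not isolate the effect of symmetry. We know of no published lower bound on the posterior variance that does.

Our setting is an isotropic kernel of Matérn type (Assumption 1) with length-scale proportional to $\sqrt m$, the typical distance between points of the cube. There are four contributions.

- *First*, fully symmetric sets of $\exp(o(\sqrt{m\log m}))$ points cannot, as $m\to\infty$, improve on an explicit error $E>0$. For the Matérn-3/2 kernel with length-scale $\sqrt m$, ten random points do better.
- *Second*, this threshold is sharp: for every $\beta>0$, a fully symmetric set of at most $\exp(\beta\sqrt{m\log m})$ points does improve on $E$.
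- *Third*, the sharp threshold for sign symmetric sets and centred sparse grids is $\exp(\Theta(\sqrt m))$. All the lower bounds come from one dimension-free inequality for points confined to a small ball.
- *Fourth*, the lower bounds pass to the methods of [7].

Three ideas are borrowed. Spherical averages of isotropic fields in infinite dimensions depend analytically on the radius, a phenomenon that goes back to Lévy; see [1, 12]. Lemma 2 applies Vybíral's variant of the Schur product theorem [17], which was used for quadrature bounds in [3]. Extrapolation from a range of length $\sqrt m$ to one of length $m$ is familiar from [9, 13].

Section 2 fixes the setting and states the main theorem. Sections 3 and 4 prove its lower and upper bounds. Section 5 treats the other cubature methods, Section 6 gives an example, and Section 7 discusses what remains open.

## 2 Background

### 2.1 Standard Bayesian Cubature

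For finite signed measures of bounded support, put $\langle\mu,\mu'\rangle=\iint k\,\mathrm d\mu\,\mathrm d\mu'$ and $\|\mu\|^2=\langle\mu,\mu\rangle$, where $k$ is the prior covariance. The posterior standard deviation for a finite set $X\subset M$ is [7, Section 2.1]
$$
\sigma(X)=\min\{\|\nu-Q\| : Q\text{ is a signed measure on }X\}.
$$
The minimiser is the orthogonal projection of $\nu$, and its masses are the Bayesian cubature weights.

### 2.2 Kernels and Point Sets

**Kernels.** We write $y=x/\sqrt m$ throughout and consider
$$
k(x,x')=\varphi(|y-y'|^2),\qquad \varphi(u)=\int_0^\infty e^{-tu}\,\mathrm d\rho(t),\tag{1}
$$
where $|\cdot|$ is the Euclidean norm and $\rho$ is a probability measure on $(0,\infty)$. Up to scaling and an additive constant, these are the continuous isotropic kernels that are positive definite in every dimension [15]. The lower bounds require a polynomial tail.

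**Assumption 1.** The measure $\rho$ does not depend on $m$ and has a continuous positive density, also denoted $\rho$. For some $\alpha>0$, the function $t^{\alpha+1}\rho(t)$ is bounded above and away from zero on $[1,\infty)$.

The Matérn kernel of smoothness $\alpha$ and length-scale $\ell\sqrt m$, with $\ell$ fixed, satisfies this assumption with $\rho(t)\propto t^{-\alpha-1}\exp(-\alpha/(2\ell^2t))$.

**Point sets.** A finite set $X\subset M$ is *sign symmetric* if it is invariant under all coordinate sign changes. It is *fully symmetric* if it is also invariant under coordinate permutations, so we allow any union of the orbits $[\lambda]$ of [7].

A *sparse grid with anchor* $a\in M$ is a finite union of finite product sets $X_1\times\dots\times X_m\subset M$, each containing $a$. It is *centred* if $a=0$. This covers every Smolyak-type grid built from nested sequences that start with one point, whatever the index set.

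### 2.3 The Cost of Symmetry

We write $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm of the real space $L^2(\rho)$. Under Assumption 1, the polynomials in $L^2(\rho)$ are those of degree less than $\alpha/2$. Call this space $\mathcal P$, let $P$ be the orthogonal projection of $e^{-t/3}$ onto it, and put
$$
E=\|e^{-t/3}-P\|_\rho>0,\qquad g_*=(e^{-t/3}-P)/E,\qquad d=\lceil\alpha/2\rceil-1 .
$$

**Theorem 1.** *Let Assumption 1 hold, and consider one of the following classes of subsets of $M$:*

- *fully symmetric sets, with $\tau_m=\sqrt{m\log m}$;*
- *sign symmetric sets, with $\tau_m=\sqrt m$;*
- *centred sparse grids, with $\tau_m=\sqrt m$.*

*Let $\sigma^*(m,N)$ be the infimum of $\sigma(X)$ over members of the class with at most $N$ points. As $m\to\infty$, the following hold.*

(i) *If $N_m\ge 2dm+1$ and $\log N_m=o(\tau_m)$, then $\sigma^*(m,N_m)\to E$.*

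(ii) *If $(\log N_m)/\tau_m\to\beta\in(0,\infty)$, then $\limsup\sigma^*(m,N_m)<E$ and*
$$
c_0e^{-4\beta^2}\le\liminf\sigma^*(m,N_m)\le\limsup\sigma^*(m,N_m)\le e^{-\beta^2/10},
$$
*where $c_0>0$ depends only on $\rho$.*

Thus a fixed error $\varepsilon\in(0,E)$ requires $\exp(\Theta(\tau_m))$ points, and for small $\varepsilon$ the implied constants are of order $\sqrt{\log(1/\varepsilon)}$. Without symmetry, $\lceil\varepsilon^{-2}\rceil$ points suffice. Indeed, the empirical measure $\mu_N$ of $N$ independent draws from a probability measure $\mu$ satisfies
$$
\mathbb E\|\mu-\mu_N\|^2=(1-\|\mu\|^2)/N.\tag{2}
$$

### 2.4 Radial and Non-Radial Parts

Let $\|\cdot\|_t$ be the norm for the Gaussian kernel $e^{-t|y-y'|^2}$, so that $\|\mu\|^2=\int\|\mu\|_t^2\,\mathrm d\rho(t)$. Expanding $e^{2t\,y\cdot y'}$ gives
$$
\|\mu\|_t^2=\sum_{n\ge0}\frac{(2t)^n}{n!}\Big|\int y^{\otimes n}e^{-t|y|^2}\,\mathrm d\mu\Big|^2.\tag{3}
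$$
The term $n=0$ is the square of the *radial part*
$$
G_\mu(t)=\int e^{-t|y|^2}\,\mathrm d\mu .
$$
The other terms define a positive semidefinite form $\langle\cdot,\cdot\rangle_*$, with
$$
\langle\mu,\mu'\rangle=\langle G_\mu,G_{\mu'}\rangle_\rho+\langle\mu,\mu'\rangle_*.\tag{4}
$$
For $g\in L^2(\rho)$, let $F_g(z)=\int e^{-tz}g(t)\,\mathrm d\rho(t)$. This function is analytic for $\operatorname{Re}z>0$, is bounded there by $\|g\|_\rho$, and satisfies
$$
\int F_g(|y|^2)\,\mathrm d\mu=\langle g,G_\mu\rangle_\rho.\tag{5}
$$

**Lemma 1.** *As $m\to\infty$, $G_\nu(t)\to e^{-t/3}$ uniformly in $t>0$, and $\|\nu\|_*\to0$ uniformly in $\rho$.*

*Proof.* For independent $x,x'\sim\nu$, we have $|y|^2\to1/3$ and $|y-y'|^2\to2/3$ in probability. Moreover, $\sup_t|e^{-ta}-e^{-tb}|\le\min\{1,|\log(a/b)|\}$. Hence $G_\nu(t)\to e^{-t/3}$ and $\|\nu\|_t^2\to e^{-2t/3}$ uniformly in $t$. Now use (4). ∎

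For $\alpha\le2$ the space $\mathcal P$ consists of the constants, and therefore
$$
E^2=\varphi(2/3)-\varphi(1/3)^2=\lim_{m\to\infty}\sigma(\{0\})^2.\tag{6}
$$
In this case $E$ is the limiting error of the midpoint alone.

## 3 Lower Bounds

Assumption 1 holds throughout this section. Constants $C,c_0,c_1,\dots$ are positive and depend only on $\rho$ and on auxiliary quantities that are held fixed. They never depend on $m$, $N$, $\delta$ or $c$. Put $p=\lceil\alpha\rceil+4$.

### 3.1 Points in a Small Ball

A small symmetric set lies close to the origin. This alone does not give a lower bound, because $F_g$ is analytic and large signed weights can extrapolate it. The next three lemmas show that the number of points limits this extrapolation.

**Lemma 2.** *If $Q$ has at most $N$ atoms, then $|G_Q^{(j)}(t)|\le\sqrt N\,j!\,t^{-j}\|Q\|_t$ for all $t>0$ and $j\ge0$.*

*Proof.* Let $Q$ have masses $w_i$ at the scaled points $y_i$. The symmetric matrix
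$$
W=\sum_i w_ie^{-t|y_i|^2}\,y_i^{\otimes j}(y_i^{\otimes j})^{\mathsf T}
$$
has rank at most $N$ and trace $(-1)^jG_Q^{(j)}(t)$. By the term $n=2j$ of (3), its Frobenius norm satisfies
$$
\|W\|_F^2\le(2j)!\,(2t)^{-2j}\|Q\|_t^2\le (j!)^2t^{-2j}\|Q\|_t^2 .
$$
Finally, $|\operatorname{tr}W|\le\sqrt N\|W\|_F$. ∎

**Lemma 3.** *Let $Q$ have at most $N$ atoms, all in $\{|y|^2\le\delta\}$, where $0<\delta\le1$. For $F\in C^p[0,\delta]$,*
$$
\Big|\int F(|y|^2)\,\mathrm dQ\Big|\le C\sqrt N\,\delta^{-\alpha/2}\,\|Q\|\,\max_{0\le j\le p}\delta^j\|F^{(j)}\|_\infty .
$$

*Proof.* For $\omega\in\mathbb R$, put $\zeta=(1+i\omega)/\delta$ and $T=(1+\omega^2)/\delta\ge1$. Since $\rho([T,2T])\ge T^{-\alpha}/C$, some $t\in[T,2T]$ has $\|Q\|_t\le CT^{\alpha/2}\|Q\|$. For this $t$,
$$
1-\frac{|\zeta-t|^2}{t^2}=\frac{2t-T}{\delta t^2}\ge\frac1{2(1+\omega^2)},
$$
so $1-|\zeta-t|/t\ge1/(4(1+\omega^2))$. Expand the entire function $G_Q$ about $t$ and apply Lemma 2 to obtain
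$$
|G_Q(\zeta)|\le C\sqrt N\,\delta^{-\alpha/2}(1+\omega^2)^{1+\alpha/2}\|Q\|.\tag{7}
$$

Let $\Lambda$ denote the maximum in the statement. Extend $v\mapsto e^vF(\delta v)$ from $[0,1]$ to a function supported in $[-1,2]$ with $C^p$ norm at most $C\Lambda$. Fourier inversion gives
$$
F(u)=\int e^{-(1+i\omega)u/\delta}h(\omega)\,\mathrm d\omega\quad(0\le u\le\delta),\qquad |h(\omega)|\le C\Lambda(1+|\omega|)^{-p}.
$$
Integrate against $Q$ and use (7). The integral over $\omega$ converges because $p\ge\alpha+4$. ∎

We shall apply Lemma 3 to functions that are exponentially flat at zero. For $c>0$, let $\mathcal G_c$ be the space of $g\in L^2(\rho)$ such that, for some $A<\infty$,
$$
|F_g(z)|\le A\,|e^{-c/z}|\qquad(\operatorname{Re}z>0).\tag{8}
$$
These spaces grow as $c$ decreases.

**Lemma 4.**

(a) *If (8) holds and $0<\theta<1$, then $c^j|F_g^{(j)}(u)|\le C_{j,\theta}Ae^{-(1-\theta)c/u}$ for all $u>0$ and $j\ge0$.*

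(b) *There is a function $H$, bounded and analytic in the right half-plane and positive on $(0,\infty)$, such that for every $c>0$ some $g_c\in\mathcal G_c$ satisfies*
$$
F_{g_c}(z)=H(z)e^{-c/z},\qquad \|g_c\|_\rho\le C(1+c)^p .
$$

(c) *The closure of $\bigcup_{c>0}\mathcal G_c$ is $\mathcal P^\perp$, and $g_*$ belongs to no $\mathcal G_c$.*

*Proof.* (a) On the circle $|z-u|=\theta u$ we have $\operatorname{Re}(1/z)\ge1/((1+\theta)u)$. Cauchy's estimate gives
$$
c^j|F_g^{(j)}(u)|\le Aj!\,\theta^{-j}(c/u)^je^{-c/((1+\theta)u)}.
$$
The power of $c/u$ is absorbed because $1/(1+\theta)>1-\theta$.

(b) Take a real $\vartheta\in C_c^\infty(0,\infty)$, supported in $[\eta,\infty)$ with $\eta>0$, and put $q=3p+1$. Let
$$
H(z)=z^q\int e^{-tz}\vartheta(t)\,\mathrm dt,
$$
which is the Laplace transform of $\vartheta^{(q)}$. In the right half-plane, $e^{\eta z}H(z)e^{-c/z}=\mathcal O((1+|z|)^{-2})$. By the Paley–Wiener theorem, $H(z)e^{-c/z}$ is the Laplace transform of a real $h_c\in L^2(\mathbb R)$ supported in $[\eta,\infty)$.

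On the line $z=i\omega$, the derivatives of $e^{-c/z}-1$ of orders $0,\dots,p$ are bounded by $Cc(1+c)^{p-1}\max\{1,|\omega|^{-2p}\}$. Those of $H$ decay rapidly at infinity and are $\mathcal O(|\omega|^{2p+1})$ at zero. Leibniz's rule and Plancherel's theorem give
$$
\int(1+t^{2p})\,|h_c-\vartheta^{(q)}|^2\,\mathrm dt\le Cc^2(1+c)^{2p-2}.
$$
Since $1/\rho(t)\le C(1+t^{2p})$ on $[\eta,\infty)$, the function $g_c=h_c/\rho$ satisfies
$$
\|g_c-\vartheta^{(q)}/\rho\|_\rho\le Cc(1+c)^{p-1}.\tag{9}
$$
Fixing a non-zero $\vartheta\ge0$ proves (b).

(c) If $g\in\mathcal G_c$ and $t^j\in\mathcal P$, then (a) and dominated convergence give $\langle g,t^j\rangle_\rho=(-1)^jF_g^{(j)}(0+)=0$. So $\mathcal G_c\subset\mathcal P^\perp$.

Conversely, let $G\in L^2(\rho)$ be orthogonal to every $\mathcal G_c$. Letting $c\to0$ in (9) shows that $\int G\vartheta^{(q)}\,\mathrm dt=0$ for every test function $\vartheta$. Hence $G$ is a polynomial, and so $G\in\mathcal P$.

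Finally, $P\ne0$ because $\langle g_*,1\rangle_\rho=0$. For large $t$, therefore, $g_*$ has constant sign and is bounded away from zero. For an integer $j\ge\alpha$, monotone convergence gives $|F_{g_*}^{(j)}(u)|\to\infty$ as $u\downarrow0$. By (a), $g_*\notin\mathcal G_c$. ∎

The main result of this section makes no symmetry assumption.

**Theorem 2.** *Let Assumption 1 hold. Suppose that $X\subset M$ has at most $N$ points, all satisfying $|x-a|^2\le\delta m$ for some $a\in M$ and $\delta>0$.*

(a) *If $\delta\le1/16$, then $\sigma(X)\ge c_1N^{-10\delta}$ in every dimension $m$.*

(b) *Consider a sequence of such sets with $m\to\infty$, $a=0$, $\delta\to0$ and $\limsup\delta\log N<2c$, where $c>0$ is fixed. Then, for every non-zero $g\in\mathcal G_c$,*
$$
\liminf\sigma(X)\ge F_g(1/3)/\|g\|_\rho .
$$

*Proof.* The kernel is translation invariant, so we may move the origin to $a$. The optimal $Q$ is a projection of $\nu$, whence $\|Q\|\le1$. By (4) and (5),
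$$
\|g\|_\rho\,\sigma(X)\ge\int F_g(|y|^2)\,\mathrm d(\nu-Q).
$$
If $g$ satisfies (8) and $\delta\le\min\{c,1\}$, Lemmas 3 and 4(a) turn this into
$$
\|g\|_\rho\,\sigma(X)\ge\int F_g(|y|^2)\,\mathrm d\nu-C_\theta A\sqrt N\,\delta^{-\alpha/2}e^{-(1-\theta)c/\delta}.\tag{10}
$$

In case (b), the last term tends to zero when $\theta$ is small enough. The integral tends to $F_g(1/3)$ by Lemma 1.

In case (a), take $g=g_c$ and $\theta=1/2$, with $c=2\delta\log(C_1N\delta^{-\alpha})$ and $C_1\ge e$. Then $c\ge\delta$. Under $\nu$, the variable $|y|^2$ is at most $4$ and has mean at least $1/3$, so it is at least $1/4$ with probability at least $1/45$. As $F_{g_c}\ge0$ on $[0,\infty)$, the integral in (10) is at least $c_2e^{-4c}$.

Since $\delta\le1/16$,
$$
e^{-c/(2\delta)}\le e^{-4c}e^{-c/(4\delta)}=e^{-4c}(C_1N\delta^{-\alpha})^{-1/2}.
$$
For a large enough constant $C_1$, the last term of (10) is thus at most $c_2e^{-4c}/2$. Lemma 4(b) now gives $\sigma(X)\ge c_3e^{-5c}$. This is at least $c_1N^{-10\delta}$ because $\delta\log(1/\delta)$ is bounded. ∎

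### 3.2 The Lower Bounds in Theorem 1

Let $X$ belong to one of the three classes and have at most $N=N_m$ points, where $(\log N)/\tau_m\to\beta\ge0$. Let $s$ be the largest number of non-zero coordinates of a point of $X$. We may take $\delta=\max\{s,1\}/m$.

In each class $N\ge2^s$, since every non-zero coordinate can be independently negated or, in a sparse grid, set to zero. So $s\le m^{1/2+o(1)}$ and $\delta\to0$. For the last two classes this already gives $\limsup\delta\log N\le\beta^2/\log2\le2\beta^2$.

In the fully symmetric class we also have $N\ge\binom ms\ge m^{(1/2-o(1))s}$. Hence $s\le(2+o(1))\log N/\log m$, and again $\limsup\delta\log N\le2\beta^2$.

Theorem 2(b) therefore applies with every $c>\beta^2$. If $\beta=0$, take the supremum over $g\in\bigcup_c\mathcal G_c$. By Lemma 4(c) it equals the norm of the projection of $e^{-t/3}$ onto $\mathcal P^\perp$, which is $E$. If $\beta>0$, take $g=g_c$ with $c=7\beta^2/6$ to obtain
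$$
\liminf\sigma(X)\ge\frac{H(1/3)\,e^{-3c}}{C(1+c)^p}\ge c_0e^{-4\beta^2}.
$$
These are the lower bounds in (i) and (ii). ∎

**Remark 1.** Moving the anchor does not remove the obstruction. A point of an $N$-point sparse grid differs from the anchor in at most $\log_2N$ coordinates, so we may take $\delta=4\log_2N/m$. For any anchor, any $m$ and $2\le N\le2^{m/64}$, Theorem 2(a) gives
$$
\sigma(X)\ge c_1\exp\big(-58(\log N)^2/m\big).
$$

## 4 Upper Bounds

### 4.1 Attaining the Level $E$

Under Assumption 1, write $P(t)=\sum_{j\le d}P_jt^j$ and put $h=1/((d+1)\sqrt m)$. Let $\Delta_i^{2j}$ be the measure that forms the central difference of order $2j$ at the origin, with step $h$ in $y_i$. Define
$$
Q_i=\sum_{j\le d}(-1)^jP_j\frac{j!}{(2j)!}\,h^{-2j}\Delta_i^{2j},\qquad Q=\frac1m\sum_{i=1}^mQ_i .
$$
The $2dm+1$ points involved lie in $M$ and form a fully symmetric centred sparse grid.

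The Fourier transform of $h^{-2j}\Delta_i^{2j}$ is bounded by $\omega_i^{2j}$, and the spectral measure of $e^{-t|y-y'|^2}$ is $\mathrm N(0,2tI)$. Thus $\|Q_i\|_t^2\le C(1+t)^{2d}$, which is $\rho$-integrable because $2d<\alpha$.

As $m\to\infty$, $G_Q=G_{Q_i}\to P$ pointwise. Since $|G_{Q_i}(t)|\le\|Q_i\|_t$, convergence also holds in $L^2(\rho)$. Distinct axes are orthogonal, so (3) gives $\langle Q_i,Q_j\rangle_*=0$ for $i\ne j$, and hence $\|Q\|_*^2\le C/m$. Lemma 1 and (4) yield $\|\nu-Q\|\to E$. This completes the proof of Theorem 1(i). ∎

### 4.2 Extrapolation in the Radius

From now on $\rho$ is arbitrary and may depend on $m$, unless Assumption 1 is invoked. Fix an integer $K\ge1$. For $0\le n\le m$, let $U_n$ be the uniform probability measure on the vectors that have $n$ coordinates equal to $\pm K^{-1/2}$ and the rest zero. We first show that accurate knowledge of sufficiently many $U_n$ gives information about $\nu$.

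We need a second orthogonal decomposition. For fixed $t$, the univariate kernel $\kappa(x,x')=e^{-t(x-x')^2/m}$ satisfies, in its reproducing kernel Hilbert space,
$$
\kappa(\cdot,x)=e^{-tx^2/m}\big(\kappa(\cdot,0)+\chi(x)\big),
$$
where $\chi(x)\perp\kappa(\cdot,0)$, $\chi(0)=0$ and $\langle\chi(x),\chi(x')\rangle=e^{2txx'/m}-1$. Taking tensor products gives
$$
\|\mu\|_t^2=\sum_{S\subset\{1,\dots,m\}}\Big\|\int\Psi_S\,\mathrm d\mu\Big\|^2,\qquad \Psi_S(x)=e^{-t|y|^2}\bigotimes_{i\in S}\chi(x_i).\tag{11}
$$
The term $S=\emptyset$ is $G_\mu(t)^2$. Each $\Psi_S(x)$ has norm at most one and vanishes unless $x_i\ne0$ for all $i\in S$.

Put $\xi=e^{-t/(Km)}$ and $\bar\chi=\frac12(\chi(K^{-1/2})+\chi(-K^{-1/2}))$, so that $\|\bar\chi\|^2=(1-\xi^2)^2/(2\xi^2)$. For $|S|=r$ we have $\int\Psi_S\,\mathrm dU_n=\binom nr\binom mr^{-1}\xi^n\bar\chi^{\otimes r}$. Therefore
$$
\langle U_n,U_{n'}\rangle_*=\sum_{r=1}^m\langle\psi_r(n),\psi_r(n')\rangle_\rho,\qquad
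\psi_r(n)=\binom nr\binom mr^{-1/2}\xi^{n-r}\Big(\frac{1-\xi^2}{\sqrt2}\Big)^r.\tag{12}
$$

Tails of these expansions are controlled by
$$
\epsilon(n,R)^2=\sum_{R<r\le n}\binom nr^2\binom mr^{-1}\le\sum_{r>R}\Big(\frac{en^2}{mR}\Big)^r .
$$
In particular,
$$
\epsilon(n,R)\le m^{-(1/4-o(1))R}\qquad\text{if } n\le m^{1/2+o(1)}\text{ and }R=m^{1/2+o(1)}.\tag{13}
$$

**Lemma 5.** *Let $\Phi$ be analytic and bounded by $A$ in the right half-plane. Suppose that $\gamma\ge1$ and $|\Phi(j^\gamma)|\le\varepsilon$ for $j=1,\dots,L$. Then*
$$
|\Phi(w)|\le A|B(w)|+2\cdot8^L\varepsilon,\qquad B(w)=\prod_{j=1}^L\frac{w-j^\gamma}{w+j^\gamma}.
$$

*Proof.* Let $B_j$ be $B$ without its $j$th factor. The ratio $|i^\gamma-j^\gamma|/(i^\gamma+j^\gamma)$ increases with $\gamma$, so
$$
\sum_j\frac1{|B_j(j^\gamma)|}\le\sum_j\prod_{i\ne j}\frac{i+j}{|i-j|}=\frac12\sum_j\binom{L+j}j\binom Lj\le8^L .
$$
The function $\Phi_0=\sum_j\Phi(j^\gamma)B_j/B_j(j^\gamma)$ is therefore bounded by $8^L\varepsilon$, and it agrees with $\Phi$ at the zeros of $B$. Division by a Blaschke product preserves the supremum norm, so $|\Phi-\Phi_0|\le(A+8^L\varepsilon)|B|$. ∎

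**Lemma 6.** *Let $K=\mathcal O(\log m)$ and $L$ be positive integers with $L^2/(Km)\to c\in(0,\infty)$. Suppose that each of $U_0,\dots,U_L$ lies within distance $o(8^{-L})$, uniformly, of a signed measure on a finite set $X_m\subset M$. Then $\limsup\sigma(X_m)\le e^{-3c}$. Under Assumption 1, also $\limsup\sigma(X_m)<E$.*

*Proof.* We may assume that $\sigma(X_m)>0$. Let $Q$ be optimal, and put $\mu_0=(\nu-Q)/\sigma(X_m)$ and $g=G_{\mu_0}$. Then $\mu_0$ is orthogonal to all measures on $X_m$, and $\|g\|_\rho$ and $\|\mu_0\|_*$ are at most one. By Lemma 1,
$$
\sigma(X_m)=\langle\mu_0,\nu\rangle=F_g(1/3)+o(1).\tag{14}
$$
By (12) and the Riesz representation theorem, there are $f_r\in L^2(\rho)$ with $\sum_r\|f_r\|_\rho^2\le1$ and
$$
\langle\mu_0,U_n\rangle=F_g\Big(\frac n{Km}\Big)+\sum_{r\ge1}\int f_r\,\psi_r(n)\,\mathrm d\rho .
$$
For $n\le L$ the left side is $o(8^{-L})$.

Put $r_0=\lceil L/\sqrt{\log m}\,\rceil=m^{1/2+o(1)}$. For $\operatorname{Re}\zeta>2r_0$, define the analytic function
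$$
\Phi(\zeta)=F_g\Big(\frac\zeta{Km}\Big)+\sum_{r=1}^{r_0}\int f_r\,\psi_r(\zeta)\,\mathrm d\rho .
$$
At integers $2r_0<n\le L$, the omitted terms sum to at most $\epsilon(L,r_0)$ in modulus. By (13) this is $o(8^{-L})$, so $\Phi(n)=o(8^{-L})$ uniformly at these integers.

Now put $\gamma=1+m^{-1/5}$ and $\zeta=2r_0+w^{1/\gamma}$, where $\operatorname{Re}w>0$. Then $|\arg\zeta|\le\pi/(2\gamma)$, and hence $|\zeta|\le2m^{1/5}\operatorname{Re}\zeta$. For $1\le r\le r_0$, writing $\xi=e^{-v}$, we have
$$
\Big|\binom\zeta r\Big|\le\Big(\frac{3e|\zeta|}{2r}\Big)^r,\qquad\binom mr^{-1/2}\le\Big(\frac{r_0}m\Big)^{r/2},
$$
$$
|\xi^{\zeta-r}|\Big(\frac{1-\xi^2}{\sqrt2}\Big)^r\le e^{-v\operatorname{Re}\zeta/2}(\sqrt2\,v)^r\le\Big(\frac{2\sqrt2\,r}{e\operatorname{Re}\zeta}\Big)^r .
$$
It follows that $|\psi_r(\zeta)|\le(9m^{1/5}\sqrt{r_0/m})^r$, and the base is $m^{-1/20+o(1)}$. Thus $\Phi(\zeta)=F_g(\zeta/(Km))+o(1)$ uniformly in $w$. In particular $|\Phi(\zeta)|\le1+o(1)$.

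Apply Lemma 5 to $w\mapsto\Phi(2r_0+w^{1/\gamma})$, with $L-2r_0=(1-o(1))L$ points. Fix $z$ with $\operatorname{Re}z>0$ and take $w=(Kmz-2r_0)^\gamma$, which lies in the right half-plane for large $m$. Uniformly in $1\le j\le L$, we have $j^\gamma/w=(1+o(1))\,j/(Kmz)\to0$. Consequently $B(w)\to e^{-c/z}$, and
$$
\limsup_{m\to\infty}|F_g(z)|\le|e^{-c/z}|.\tag{15}
$$
Taking $z=1/3$ and using (14) proves the first claim.

Under Assumption 1, pass to a subsequence along which $\sigma(X_m)$ tends to its upper limit and $g$ converges weakly to some $g_\infty$. Then $\|g_\infty\|_\rho\le1$, and $g_\infty\in\mathcal G_c$ by (15). Lemma 4(c) shows that $g_\infty\perp\mathcal P$ and $g_\infty\ne g_*$. Hence
$$
\limsup\sigma(X_m)=F_{g_\infty}(1/3)=E\,\langle g_\infty,g_*\rangle_\rho<E.\qquad∎
$$

### 4.3 Sparse Generators

Taking $X_m$ to be the union of the supports of $U_0,\dots,U_L$ would cost $\exp(\Omega(\sqrt m\log m))$ points. To reach the threshold we take $K$ of order $\log m$ and replace each $U_n$ by a combination of much sparser orbits of the same radius.

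Let $X(R,K)\subset M$ be the fully symmetric set of vectors with at most $4R+1$ non-zero coordinates, each of the form $\pm\sqrt{j/K}$ with $1\le j\le K$.

**Lemma 7.** *Let $R$ and $K$ be positive integers and $n\le2RK\le m$. Some signed measure $Q$ on $X(R,K)$ satisfies $\|U_n-Q\|\le2(30K)^R\epsilon(n,R)$.*

*Proof.* If $n\le4R+1$, take $Q=U_n$. So assume that $n>4R+1$.

Call $\mathbf a\in\mathbb N_0^K$ *admissible* if $\sum_jja_j=n$. For such $\mathbf a$, let $V_{\mathbf a}$ be the uniform probability measure on the orbit whose points have $a_j$ coordinates of modulus $\sqrt{j/K}$ for each $j$, and zeros elsewhere. Let $\mathbf e_j$ be the unit vectors and $\mathbf e_0=0$. Then $U_n=V_{n\mathbf e_1}$.

Fix $t$ and a set $S$ with $|S|=r$. Prescribe non-zero values for the coordinates in $S$, of which $r_j$ have modulus $\sqrt{j/K}$. Under $V_{\mathbf a}$ this pattern has probability
$$
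2^{-r}\prod_j(a_j)_{r_j}\big/(m)_r ,
$$
where $(\cdot)_r$ is the falling factorial. The factor $e^{-t|y|^2}=\xi^n$ is the same for all admissible $\mathbf a$. Hence $\int\Psi_S\,\mathrm dV_{\mathbf a}$ is a vector-valued polynomial of degree at most $r$ in $\mathbf a$. Its norm is at most $\binom nr/\binom mr$, because the points have at most $n$ non-zero coordinates.

It now suffices to find an identity
$$
f(n\mathbf e_1)=\sum_{\mathbf a}\lambda_{\mathbf a}f(\mathbf a),\qquad\sum_{\mathbf a}|\lambda_{\mathbf a}|\le(30K)^R,\tag{16}
$$
valid for all polynomials $f$ of degree at most $R$ and using only admissible $\mathbf a$ with $\sum_ja_j\le4R+1$. Indeed, put $Q=\sum\lambda_{\mathbf a}V_{\mathbf a}$. In the expansion (11) of $U_n-Q$ all terms with $|S|\le R$ vanish. The other terms give $\|U_n-Q\|_t\le(1+\sum|\lambda_{\mathbf a}|)\,\epsilon(n,R)$ for every $t$.

To prove (16), put $b=\lceil n/(2R)\rceil$ and write $n=qb+l$ with $0\le l<b$. Then $3\le b\le K$ and $R\le q\le2R$. Start from $\mathbf a^0=q\mathbf e_b+\mathbf e_l$ and, for $1\le j<b$, consider the moves
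$$
\mathbf v_j=\mathbf e_1+\mathbf e_j+\mathbf e_{b-j-1}-\mathbf e_b,\qquad
\mathbf v_j'=\mathbf e_{j+1}+\mathbf e_{b-j-1}-\mathbf e_b .
$$
Each move preserves $\sum_jja_j$, lowers only $a_b$ and by at most one, and raises $\sum_ja_j$ by at most two. After at most $R$ moves from $\mathbf a^0$, the vector is therefore admissible and satisfies $\sum_ja_j\le q+1+2R\le4R+1$.

For $0\le i\le b$ we have $\sum_{1\le j<i}(\mathbf v_j-\mathbf v_j')=i\mathbf e_1-\mathbf e_i$. List all the moves as $\mathbf u_1,\mathbf u_2,\dots$. It follows that $n\mathbf e_1=\mathbf a^0+\sum_iz_i\mathbf u_i$ for integers $z_i$ with $\sum_i|z_i|\le2n$. Newton's formula, with forward differences $\Delta_{\mathbf u}$, gives
$$
f(n\mathbf e_1)=\sum_{k_1+k_2+\dots\le R}\Big(\prod_i\binom{z_i}{k_i}\Delta_{\mathbf u_i}^{k_i}\Big)f(\mathbf a^0).
$$
Only vectors reached by at most $R$ moves occur on the right. The number $|\binom zk|$ is at most the coefficient of $s^k$ in $(1-s)^{-|z|}$, so the coefficients have total modulus at most
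$$
2^R\binom{2n+R}R\le\big(2e(4K+1)\big)^R\le(30K)^R.\qquad∎
$$

We can now prove the upper bounds in Theorem 1(ii). The bounds in terms of $\beta$ hold for every kernel of the form (1), and so for every length-scale.

**Theorem 3.** *Let $\beta>0$, and let $\rho$ in (1) be arbitrary and possibly dependent on $m$.*

(a) *There are fully symmetric sets $X_m\subset M$ with*
$$
\limsup\frac{\log\#X_m}{\sqrt{m\log m}}<\beta,\qquad\limsup\sigma(X_m)\le e^{-\beta^2/6}.
$$

(b) *There are sign symmetric centred sparse grids $X_m\subset M$ with*
$$
\limsup\frac{\log\#X_m}{\sqrt m}<\beta,\qquad\limsup\sigma(X_m)\le e^{-\beta^2/10}.
$$

*Under Assumption 1, both sequences also satisfy $\limsup\sigma(X_m)<E$.*

*Proof.* (a) For large $m$, take $X_m=X(R,K)$ with
$$
K=\Big\lfloor\frac{\log m}{17}\Big\rfloor,\qquad R=\Big\lfloor\beta\sqrt{\frac{17m}{72\log m}}\Big\rfloor,\qquad L=2RK .
$$
Then $L^2/(Km)\to\beta^2/18$. With $s=4R+1$, we have $\#X_m\le(2eKm/s)^s$, and so
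$$
\log\#X_m\le(2+o(1))R\log m=\big(\sqrt{17/18}+o(1)\big)\,\beta\sqrt{m\log m}.
$$
By Lemma 7 and (13), each $U_n$ with $n\le L$ lies within $m^{-(1/4-o(1))R}$ of a measure on $X_m$. This is $o(8^{-L})$, because $8^L\le m^{(2\log8/17)R}$ and $2\log8/17<1/4$. Lemma 6 applies with $c=\beta^2/18$.

(b) Take $K=1$ and $L=\lfloor\beta\sqrt{m/30}\rfloor$. By (2), each $U_n$ with $n\le L$ lies within $65^{-L/2}=o(8^{-L})$ of a measure on at most $65^L$ points of its support. For each such point, take all vectors of $\{-1,0,1\}^m$ that vanish wherever it does, and let $X_m$ be the union of these product sets.

Then $\#X_m\le(L+1)195^L$, and $\log195<\sqrt{30}$. Lemma 6 applies with $c=\beta^2/30$. ∎

This completes the proof of Theorem 1.

## 5 Bayes–Sard Cubature, Multiple Outputs and Change of Measure

The lower bounds carry over to the three methods of [7]. In this section Assumption 1 holds, point sets are fully symmetric, and $\sigma^*$ refers to that class.

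**Bayes–Sard cubature.** The Bayes–Sard posterior covariance is the standard one plus a positive semidefinite kernel [7, Section 3.1]. With $N$ points, the posterior standard deviation of the integral is therefore at least $\sigma^*(m,N)$, for any parametric space for which the points are unisolvent.

**Multi-output cubature.** Let the prior covariance be $\mathbf Bk$ for a positive definite $D\times D$ matrix $\mathbf B$, and let the $i$th integrand be evaluated on a set $X_i$ of at most $N$ points. Evaluating every integrand on $X=\bigcup_iX_i$ can only reduce the posterior covariance. By the Kronecker structure [7, Section 4.2], the covariance of the integrals then becomes $\mathbf B\,\sigma(X)^2$. The $i$th integral thus has posterior variance at least $B_{ii}\,\sigma^*(m,DN)^2$. The barrier at $E$ persists as long as $\log(DN)=o(\sqrt{m\log m})$.

**Change of measure.** Rewriting $I(f^\dagger)$ as an integral against another measure on $M$ changes the weights applied to the values of $f^\dagger$, but the nodes remain fully symmetric. The worst case error of the resulting rule, in the Hilbert space of $k$, is still at least $\sigma^*(m,N)$.

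## 6 An Example

### 6.1 Setting

Take the Matérn kernel of smoothness $3/2$ and length-scale $\sqrt m$, for which $\varphi(u)=(1+\sqrt{3u})e^{-\sqrt{3u}}$. By (6),
$$
E^2=(1+\sqrt2)e^{-\sqrt2}-4e^{-2}\approx0.0456 .
$$

### 6.2 Results

The limiting squared errors as $m\to\infty$ are as follows.

| Point set | Number of points | Limiting squared error |
|---|---|---|
| Midpoint, optimal weight | $1$ | $0.0456$ |
| Best fully symmetric set | $\exp(o(\sqrt{m\log m}))$ | $0.0456$ |
| Best centred sparse grid | $\exp(o(\sqrt m))$ | $0.0456$ |
| Random points, equal weights (mean) | $10$ | $0.0413$ |
| One Hadamard orbit, equal weights | $64$ | $0.0065$ |

The fourth row follows from (2). For the last row, take the rows of a Sylvester–Hadamard matrix of order $N$, repeat them periodically to length $m$, and multiply by $1/\sqrt3$. These points form one orbit of a group of $N$ sign changes. Thinning by codes in this way follows [8, 16].

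The kernel between distinct points tends to $\varphi(2/3)$, and so does the kernel mean at each point. The squared error therefore tends to $(1-\varphi(2/3))/N$. A small subgroup thus retains the advantage of having only one distinct weight, while its error matches that of Monte Carlo in the limit.

## 7 Discussion

For Matérn kernels on the cube with length-scale proportional to $\sqrt m$, no choice of generator vectors makes the methods of [6, 7] reach a small fixed error with polynomially many evaluations. The reason is that small orbits lie near the origin, and $N$ points in a ball $|y|^2\le\delta$ can be extrapolated to the typical radius only when $\delta\log N$ is at least of order one. Exploits based on smaller groups, as in Section 6 or the lattice construction of [5], do not force the points towards the origin.

The restrictions in the lower bounds matter. For the Gaussian kernel, $\rho$ is a point mass and the right side of (6) is zero, so some condition like Assumption 1 is needed. On $\mathbb R^m$ or a sphere, sparse generators can have the typical radius and the argument does not apply. In particular, our results do not conflict with the experiments in [7].

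Two questions remain. *First*, the constants $4$ and $1/10$ in Theorem 1(ii) do not match, and we do not know whether $\sigma^*(m,N_m)$ converges for each $\beta$. *Second*, only Theorem 2(a) and Remark 1 are stated for every dimension, and their constant has not been evaluated. Numerical versions would show at which dimensions the limiting behaviour becomes visible.

## References

1. Berman, S.M.: Isotropic Gaussian processes on the Hilbert sphere. Ann. Probab. **8**(6), 1093–1106 (1980)
2. Briol, F.-X., Oates, C.J., Girolami, M., Osborne, M.A., Sejdinovic, D.: Probabilistic integration: a role in statistical computation? Statist. Sci. **34**(1), 1–22 (2019)
3. Hinrichs, A., Krieg, D., Novak, E., Vybíral, J.: Lower bounds for the error of quadrature formulas for Hilbert spaces. J. Complexity **65**, 101544 (2021)
4. Hinrichs, A., Novak, E.: Cubature formulas for symmetric measures in higher dimensions with few points. Math. Comp. **76**, 1357–1372 (2007)
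5. Jagadeeswaran, R., Hickernell, F.J.: Fast automatic Bayesian cubature using lattice sampling. Stat. Comput. **29**, 1215–1229 (2019)
6. Karvonen, T., Särkkä, S.: Fully symmetric kernel quadrature. SIAM J. Sci. Comput. **40**(2), A697–A720 (2018)
7. Karvonen, T., Särkkä, S., Oates, C.J.: Symmetry exploits for Bayesian cubature methods. Stat. Comput. **29**, 1231–1248 (2019). arXiv:1809.10227
8. Kuperberg, G.: Numerical cubature using error-correcting codes. SIAM J. Numer. Anal. **44**(3), 897–907 (2006)
9. Linial, N., Nisan, N.: Approximate inclusion-exclusion. Combinatorica **10**, 349–365 (1990)
10. Lyness, J.N.: Limits on the number of function evaluations required by certain high-dimensional integration rules of hypercubic symmetry. Math. Comp. **19**, 638–643 (1965)
11. Mahsereci, M., Karvonen, T.: Bayesian quadrature. arXiv:2602.16218 (2026)
12. McKean, H.P.: Brownian motion with a several-dimensional time. Theory Probab. Appl. **8**(4), 335–354 (1963)
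13. Newman, D.J., Rivlin, T.J.: Approximation of monomials by lower degree polynomials. Aequationes Math. **14**, 451–455 (1976)
14. Novak, E., Sengelen Sevim, E.: Optimal quadrature and the curse of dimensionality for a Veronese class. arXiv:2611.21004 (2026)
15. Schoenberg, I.J.: Metric spaces and completely monotone functions. Ann. of Math. **39**(4), 811–841 (1938)
16. Victoir, N.: Asymmetric cubature formulae with few points in high dimension for symmetric measures. SIAM J. Numer. Anal. **42**(1), 209–227 (2004)
17. Vybíral, J.: A variant of Schur's product theorem and its applications. Adv. Math. **368**, 107140 (2020)
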